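\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}\def\E{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}
\def\A{\mathbf A}\def\B{\mathbf B}\def\C{\mathbf C}\def\D{\mathbf D}
\def\G{\mathbf G}\def\I{\mathbf I}\def\U{\mathbf U}\def\Z{\mathbf Z}
\def\bb{\mathbf b}\def\be{\mathbf e}\def\bg{\mathbf g}\def\bh{\mathbf h}
\def\br{\mathbf r}\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}
\def\xs{\mathbf x^\star}\def\bmu{\bm\mu}
\def\bPhi{\bm\Phi}\def\bGam{\bm\Gamma}\def\bTh{\bm\Theta}\def\bPi{\bm\Pi}
\def\wh{\widehat}\def\eps{\varepsilon}
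\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}

\title{Sparse solutions of Gaussian factorized linear systems\\ from $\Theta(\sqrt{s\ell})$ rows and columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interlaced Kaczmarz algorithms can find an $s$-sparse solution of $\A\B\x=\bb$, with $\A\in\R^{m\times\ell}$ and $\B\in\R^{\ell\times n}$, without forming $\A\B$. Their convergence estimates call for order $\ell$ or more rows and columns of the factors, however small $s$ is. We determine how many are really needed for consistent systems with independent Gaussian factors. Suppose that $\ell\le m,n\le\ell^{1/\gamma}$ and $2\le s\le\ell^{1-\gamma}$ for a fixed $\gamma>0$. A greedy algorithm recovers any fixed $s$-sparse solution exactly, with high probability, from $O(\sqrt{s\ell})$ rows and columns. Only $O(s)$ of these are columns of $\B$, but such columns are indispensable. Conversely, every adaptive randomized algorithm that reaches a certain inverse polynomial accuracy on all $s$-sparse solutions must read $\Omega(\sqrt{s\ell})$ rows and columns. If also $ns\le\ell^{2-\gamma}$, the number of entries to be read and the arithmetic cost at that accuracy are both $\ell\sqrt{ns}$ up to logarithmic factors, which is sublinear in the size of each factor. The fast algorithm behind the last statement converges linearly for factors of any shape and rank under a restricted eigenvalue condition.
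\end{abstract}

\section{Introduction}

Consider the factorized linear system
\begin{equation}\label{fls}
\A\B\x=\bb,\qquad \A\in\R^{m\times\ell},\quad \B\in\R^{\ell\times n},\quad \bb\in\R^m,
\end{equation}
and suppose that it has a solution $\xs$ with at most $s$ nonzero entries. The factors are large and the product $\C=\A\B$ is not available. We call a row or a column of either factor a \emph{line}, and we ask how many lines must be read to find $\xs$.

Ma, Needell, and Ramdas \cite{ma} solve \eqref{fls} by interlacing randomized Kaczmarz (RK) steps \cite{sv} for $\A\y=\bb$ and for $\B\x=\y$. Zhao, Wang, and Zhang \cite{zhao} use Gauss--Seidel steps for the first subsystem. Du \cite{du} introduced regularization into the second subsystem. In particular, his RK-RSK and RGS-RSK algorithms use the randomized sparse Kaczmarz method \cite{sl} and converge linearly to the minimizer of $\frac12\|\x\|_2^2+\lambda\|\x\|_1$ over the least squares solutions, provided that both factors have rank $\ell$. This minimizer is $\xs$ when $\B$ has a suitable restricted isometry property and $\lambda$ is large enough \cite{ly}.

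These algorithms read two lines per iteration. Their contraction factors are no better than $1-\sigma_{\min}^2(\A)/\|\A\|_{\rm F}^2\ge1-1/\ell$, because the intermediate vector $\B\xs$ is dense even if $\xs$ is sparse. Compressed sensing offers another route, since $O(s\log n)$ rows of $\C$ suffice for Gaussian factors \cite{rsv}. But forming a single row of $\C$ takes all $\ell$ rows of $\B$. Either way one pays for order $\ell$ lines.

In this paper we show that the true cost is the geometric mean of $s$ and $\ell$. The setting is that of the first experiment in \cite{du}, which we call the \emph{Gaussian model}: all entries of $\A$ and $\B$ are independent standard normal variables, $\xs$ is a fixed $s$-sparse vector, and $\bb=\A\B\xs$.

\begin{theorem}\label{thm:lines}
Fix $\gamma\in(0,1)$. Let $\ell$ be sufficiently large, $\ell\le m,n\le\ell^{1/\gamma}$, and $2\le s\le\ell^{1-\gamma}$. In the Gaussian model the following hold, with $c,C>0$ depending only on $\gamma$ and with an absolute constant $C_0$.
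\begin{itemize}
\item[(i)] For every $s$-sparse $\xs$, with probability at least $1-1/\ell$, Algorithm~2 returns $\xs$ exactly after reading at most $C\sqrt{s\ell}$ lines.
\item[(ii)] No adaptive randomized algorithm that reads at most $c\sqrt{s\ell}$ lines attains relative error $(mn)^{-C_0}$ with probability at least $2/3$ for every $s$-sparse $\xs$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:entries}
In the setting of Theorem~\ref{thm:lines}, suppose also that $ns\le\ell^{2-\gamma}$.
\begin{itemize}
\item[(i)] For every $s$-sparse $\xs$, each of the following holds with probability at least $1-1/\ell$. Algorithm~2 returns $\xs$ after reading at most $C\ell\sqrt{ns}$ entries of the factors. For a given $\delta\in(e^{-\ell},1/2)$, Algorithm~1 attains relative error $\delta$ in at most $C\ell\sqrt{ns}\,\log\ell\,\log(1/\delta)$ operations.
\item[(ii)] No adaptive randomized algorithm that reads at most $c\ell\sqrt{ns/\log\ell}$ entries attains relative error $(mn)^{-C_0}$ with probability at least $2/3$ for every $s$-sparse $\xs$.
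\end{itemize}
\end{theorem}

For example, if $m$ and $n$ are comparable to $\ell$, the input has order $\ell^2$ entries, and the cost at inverse polynomial accuracy is $\ell^{3/2}\sqrt s$ up to logarithms.

The reason for the square root is as follows. Our algorithms read the few columns of $\B$ on which the current iterate $\x$ is supported, and feed $\B\x$ back into the first subsystem. Then $p$ rows of $\A$ reveal a fraction $p/\ell$ of the energy of $\B(\xs-\x)$. Each row of $\B$ is therefore worth about $p/\ell$ of an ordinary measurement, and $q$ rows suffice once $pq/\ell$ exceeds $s\log n$. Choosing the rows of $\B$ greedily gains a factor $\log\ell$, which removes the logarithm. The main work is to show that no algorithm can do better, although the data are exact and the algorithm is given all of $\bb$.

Several ingredients come from earlier work. Rakotomamonjy, Ko\c co, and Ralaivola \cite{rkr} speed up matching pursuit by using only some rows of an explicit dictionary, chosen at random or by the size of the residual; see also \cite{tiwari}. There the residual is available in full, whereas here learning it is half of the cost. Sampling coordinates in proportion to their squares is used in the sublinear algorithms of Clarkson, Hazan, and Woodruff \cite{chw}. Algorithm~1 is a stochastic hard thresholding method \cite{nnw} with a relaxed sparsity level \cite{jtk,shen}. Algorithm~2 uses stagewise selection and pruning as in \cite{stomp,cosamp}. The lower bound is a change of measure argument of the kind used for bandits \cite{kcg}. Known lower bounds for adaptive sensing \cite{acd} and for matrix--vector algorithms \cite{bhsw,dem} concern a single matrix and different queries.

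Section~2 fixes notation and collects probabilistic tools. Section~3 presents and analyzes the two algorithms. Section~4 proves the lower bounds and deduces Theorems~\ref{thm:lines} and~\ref{thm:entries}. Section~5 lists some remaining questions.

\section{Preliminaries}

\subsection{Notation}
Write $[n]=\{1,\dots,n\}$, and let $\be_t$ be the $t$th coordinate vector. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. The submatrix of $\A$ with rows in $J$ and columns in $I$ is $\A_{J,I}$, with a colon standing for all indices, and we abbreviate $\A_{J,:}$ to $\A_J$. The diagonal projector onto the coordinates in $I$ is $\bPi_I$. A vector restricted to $I$ is written $\bv_I$, and is padded with zeros where the context requires it. The operator $H_K$ keeps $K$ entries of largest modulus and sets the others to zero. The Gaussian density with mean $\bmu$ and covariance $\bGam$ is $N(\cdot\,;\bmu,\bGam)$. Logarithms are natural, and the constants $c,C$ may change from line to line.

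An algorithm is given $\bb$, $s$, and the dimensions. It may request lines or entries adaptively, use random numbers, and perform any measurable computation on exact real numbers. No preprocessing of the factors is free. The relative error of an output $\wh\x$ is $\|\wh\x-\xs\|/\|\xs\|$.

\subsection{Probability basics}
We use four standard facts. A matrix is \emph{standard Gaussian} if its entries are independent $N(0,1)$ variables.
\begin{itemize}
\item[(F1)] If $\bm\xi\in\R^d$ is centered Gaussian with covariance $\preceq\I$, then $\PP(\|\bm\xi\|^2>2d+3t)\le e^{-t}$ \cite{lm}.
\item[(F2)] If $\G$ is a $p\times d$ standard Gaussian matrix and $p\le d$, each of the bounds $\sigma_p(\G)\ge\sqrt d-\sqrt p-t$ and $\|\G\|\le\sqrt d+\sqrt p+t$ fails with probability at most $e^{-t^2/2}$ \cite{ds}.
\item[(F3)] If $\bPhi$ is a $p\times n$ standard Gaussian matrix and $p\ge CK\log n$, then with probability at least $1-2e^{-cp}$ all $K$-sparse $\bv$ satisfy $0.9\|\bv\|^2\le\|\bPhi\bv\|^2/p\le1.1\|\bv\|^2$ \cite[Chapter 9]{fr}.
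\item[(F4)] For probability measures $\PP,\QQ$ and an event $E$, the Kullback--Leibler divergence satisfies $\KL(\PP\|\QQ)\ge\PP(E)\log(1/\QQ(E))-\log2$. This follows from the data processing inequality.
\end{itemize}
The next lemma is an instance of the method of mixtures \cite{dkl}.

\begin{lemma}\label{lem:mix}
Let $m\ge3$ and $\theta>0$. Consider at most $m$ martingales $M$ that start at zero and have conditionally Gaussian increments. Suppose that their accumulated conditional variances $V$ never exceed $m^2\theta$. Let $W$ be the supremum of $M^2/(\theta+V)$ over all these martingales and all times. Then $\E W\le C\log m$.
\end{lemma}

\begin{proof}
Averaging $\exp(aM-a^2V/2)$ over $a\sim N(0,1/\theta)$ shows that
\[
(1+V/\theta)^{-1/2}\exp\bigl(M^2/(2\theta+2V)\bigr)
\]
is a nonnegative martingale with initial value $1$. The maximal inequality and a union bound give $\PP(W>\log(1+m^2)+2\log m+2t)\le e^{-t}$. Integrate over $t\ge0$.
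\end{proof}

\section{The proposed algorithms}

\subsection{The sampled feedback algorithm for general factors}

In this subsection $\A$, $\B$, and $\bb$ are arbitrary. Fix probabilities $\pi_j>0$ on the rows of $\A$, and define
\[
\mu^2=\max_{j,t}\frac{\C_{j,t}^2}{\pi_j},\qquad
\tau^2=\max_j\frac{\|\A_{j,:}\|^2}{\pi_j},\qquad
\nu=\max_t\|\B_{:,t}\|.
\]
With the RK probabilities $\pi_j=\|\A_{j,:}\|^2/\|\A\|_{\rm F}^2$, the vector $\bg$ below is a scaled average of RK corrections for $\A\y=\bb$, all evaluated at $\y=\B\x^{(k-1)}$.

\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 1:} The sampled feedback algorithm\\ \midrule
\quad {\bf Input}: $\A$, $\B$, $\bb$, batch sizes $p,q$, sparsity level $K$, odd $R$, and $\beta>0$.\\
\quad {\bf Initialize}: $\x^{(0)}=\mathbf0$.\\
\quad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad Compute $\y=\B\x^{(k-1)}$ from at most $K$ columns of $\B$\\
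\qquad {\bf repeat} $R$ times, independently\\
\qquad\quad Draw $j_1,\dots,j_p$ independently from $\pi$, and set
$\bg=\frac1p\sum_{a=1}^p\pi_{j_a}^{-1}(b_{j_a}-\A_{j_a,:}\y)\A_{j_a,:}^\top$\\ \noalign{\smallskip}
\qquad\quad Draw $i_1,\dots,i_q$ independently with probabilities $g_i^2/\|\bg\|^2$\\ \noalign{\smallskip}
\qquad\quad Set $\bh=\frac1q\sum_{a=1}^q(\|\bg\|^2/g_{i_a})\B_{i_a,:}^\top$, or $\bh=\mathbf0$ if $\bg=\mathbf0$\\ \noalign{\smallskip}
\qquad Let $\bar\bh$ be the entrywise median of the $R$ vectors $\bh$\\
\qquad Set $\x^{(k)}=H_K(\x^{(k-1)}+\bar\bh/\beta)$\\
\quad {\bf end}\\ \bottomrule
\end{tabular*}
\end{center}

One iteration reads at most $R(p+q)+K$ lines and costs $O(R(p\ell+qn)+K\ell)$ operations, given a way to sample from $\pi$.

\begin{theorem}\label{thm:general}
Let $\beta\ge\alpha>0$, $\kappa=\beta/\alpha$, and $16\kappa^2s\le K\le n$. Assume that $\alpha\|\bv\|^2\le\|\C\bv\|^2\le\beta\|\bv\|^2$ for all $3K$-sparse $\bv$, and that
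\begin{equation}\label{sigma}
\sigma^2:=\frac{\mu^2}{p}+\frac{\nu^2\|\A\|^2}{q}+\frac{\nu^2\tau^2}{pq}\le\frac{\beta}{192\kappa^2K}.
\end{equation}
Then, with probability at least $1-kne^{-R/8}$, every $s$-sparse vector $\xs$ satisfies
\[
\|\x^{(k)}-\xs\|\le\Bigl(1-\frac1{2\kappa}\Bigr)^k\|\xs\|+\frac{4\kappa}{\sqrt\beta}\|\bb-\C\xs\|.
\]
\end{theorem}

\begin{proof}
Condition on $\x=\x^{(k-1)}$, and put $\br=\bb-\C\x$. We have $\E\bg=\A^\top\br$ and $\E[\bh\mid\bg]=\B^\top\bg$. For each $t$,
\[
\operatorname{Var}\bigl((\B^\top\bg)_t\bigr)\le\frac{\mu^2}{p}\|\br\|^2,\qquad
\operatorname{Var}(h_t\mid\bg)\le\frac{\nu^2}{q}\|\bg\|^2,\qquad
\E\|\bg\|^2\le\Bigl(\|\A\|^2+\frac{\tau^2}{p}\Bigr)\|\br\|^2.
\]
Thus $h_t$ has mean $(\C^\top\br)_t$ and variance at most $\sigma^2\|\br\|^2$. By the inequalities of Chebyshev and Hoeffding,
\begin{equation}\label{median}
\|\bar\bh-\C^\top\br\|_\infty\le2\sigma\|\br\|
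\end{equation}
except with probability $ne^{-R/8}$. Assume \eqref{median} at each of the first $k$ iterations.

Let $\z=\x+\bar\bh/\beta$, let $\Lambda$ be the set kept by $H_K$, and let $T$ be the support of $\xs$. If $d=|T\setminus\Lambda|>0$, then $|\Lambda\setminus T|\ge K-s+d$, so
\[
\|\z_{T\setminus\Lambda}\|^2\le\frac{d}{K-s+d}\|\z_{\Lambda\setminus T}\|^2\le\frac sK\|(\z-\xs)_{\Lambda\setminus T}\|^2.
\]
Let $\Omega$ be the union of $\Lambda$, $T$, and the support of $\x$, so that $|\Omega|\le3K$. Since $\x^{(k)}-\xs=(\z-\xs)_{\Lambda\cup T}-\z_{T\setminus\Lambda}$, we obtain
\[
\|\x^{(k)}-\xs\|\le\Bigl(1+\frac1{4\kappa}\Bigr)\|(\z-\xs)_\Omega\|.
\]
Put $e=\|\x-\xs\|$ and $\eta=\|\bb-\C\xs\|$. Then $\|\br\|\le\sqrt\beta e+\eta$ and $\|\I-\C_{:,\Omega}^\top\C_{:,\Omega}/\beta\|\le1-1/\kappa$. By \eqref{sigma} and \eqref{median},
\[
\|(\z-\xs)_\Omega\|\le\Bigl(1-\frac1\kappa\Bigr)e+\frac{\eta}{\sqrt\beta}+\frac{2\sigma\sqrt{3K}}{\beta}\|\br\|
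\le\Bigl(1-\frac3{4\kappa}\Bigr)e+\frac{5\eta}{4\sqrt\beta}.
\]
Hence $\|\x^{(k)}-\xs\|\le(1-\frac1{2\kappa})e+2\eta/\sqrt\beta$, and the claim follows by iteration.
\end{proof}

\begin{remark}
With the RK probabilities we have $\tau^2=\|\A\|_{\rm F}^2$. This quantity governs the iteration counts in \cite{ma,du}. In \eqref{sigma} it is divided by the product $pq$, while the number of rows read is proportional to $p+q$.
\end{remark}

\subsection{The greedy feedback algorithm for Gaussian factors}

We now work in the Gaussian model. To remove all logarithms and terminate exactly, we keep the same $p$ rows of $\A$ throughout and choose the rows of $\B$ greedily.

Let the columns of $\U\in\R^{\ell\times p}$ be an orthonormal basis of the span of the first $p$ rows of $\A$, computed from those rows alone. Then $\bPhi=\U^\top\B$ is standard Gaussian, and $\bw=\bPhi\xs$ can be computed from $b_1,\dots,b_p$. For $S\subset[n]$ with $|S|<p$, let $\x(S)$ minimize $\|\bw-\bPhi\x\|$ among vectors supported on $S$. Define
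\[
\bg(S)=\U(\bw-\bPhi\x(S)),\qquad \wh\rho(S)=\|\bg(S)\|/\sqrt p,\qquad \rho(S)=\|\xs_{S^c}\|.
\]
The quantities $\x(S)$, $\bg(S)$, and $\wh\rho(S)$ involve only the columns of $\B$ in $S$.

\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 2:} The greedy feedback algorithm\\ \midrule
\quad {\bf Input}: $\A$, $\B$, $\bb$, an integer $p$, and a constant $C_1$.\\
\quad {\bf Initialize}: read $p$ rows of $\A$, compute $\U$ and $\bw$, and set $S=\emptyset$, $\lambda=\infty$.\\
\quad {\bf while} $\bg(S)\ne\mathbf0$ {\bf do}\\
\qquad Set $\bg=\bg(S)$, $\wh\rho=\wh\rho(S)$, and $\lambda\leftarrow\min\{\lambda/2,\wh\rho\}$\\ \noalign{\smallskip}
\qquad Let $I$ index the $q=\lceil C_1\ell\wh\rho^{\,2}/(p\lambda^2)\rceil$ entries of $\bg$ of largest modulus\\ \noalign{\smallskip}
\qquad Read the rows of $\B$ in $I$, and set $\bh=\wh\rho^{\,2}\,\B^\top\bg_I/\|\bg_I\|^2$\\ \noalign{\smallskip}
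\qquad Read the columns of $\B$ in $W=\{t\notin S:|h_t|>\lambda\}$, and set $S'=S\cup W$\\
\qquad Set $S\leftarrow\{t\in S':|x_t(S')|>\lambda\}$\\
\quad {\bf end}\\
\quad {\bf Output}: $\x(S)$.\\ \bottomrule
\end{tabular*}
\end{center}

\begin{theorem}\label{thm:greedy}
Fix $\gamma\in(0,1)$, and let $C_1$ and then $\ell$ be sufficiently large in terms of $\gamma$. Assume that $\ell\le n\le\ell^{1/\gamma}$, $s\ge1$, and $s\ell^\gamma\le p\le\min\{m,\ell^{1-\gamma}\}$. In the Gaussian model, with probability at least $1-1/\ell$, Algorithm~2 returns $\xs$ after reading $p$ rows of $\A$, at most $Cs\ell/p$ rows of $\B$, and at most $270s$ columns of $\B$. The constant $C$ depends only on $C_1$.
\end{theorem}

The set $S$ depends on the data, so we need bounds that hold for all $S$. A plain union bound would make every pass of the loop as expensive as the whole algorithm. We therefore weight each set by its distance from the level sets of $\xs$:
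\[
T_\theta=\{t:|x^\star_t|>\theta\},\qquad d(S)=1+\min_{\theta\ge0}|S\,\triangle\,T_\theta|.
\]

\begin{lemma}\label{lem:events}
Under the assumptions of Theorem~\ref{thm:greedy}, the following hold together with probability at least $1-1/\ell$.
\begin{itemize}
\item[(a)] If $|S|\le270s$, then $0.9\rho(S)^2\le\wh\rho(S)^2\le1.1\rho(S)^2$ and $\|(\x(S)-\xs)_S\|\le\rho(S)/9$.
\item[(b)] Every $\bg\in\ran(\U)$ has at least $\ell^{1-\gamma/2}$ entries with $g_i^2\ge\gamma\|\bg\|^2\log\ell/(144\ell)$.
\item[(c)] Let $|S|<p$, $\rho(S)>0$, and $q\in[\ell]$. Let $I$ index the $q$ entries of $\bg=\bg(S)$ of largest modulus, and put
\[
\xi_t=\frac{\B_{:,t}^\top\bg_I}{\|\bg_I\|}-\frac{\|\bg_I\|}{\rho(S)^2}x^\star_t\qquad(t\notin S).
\]
Then $\|\bm\xi_F\|^2\le14(|F|+d(S))\log n$ for every $F\subset S^c$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply (F3) with $K=271s$. We have
\[
0.9\|\xs-\x(S)\|^2\le\wh\rho(S)^2\le\|\bPhi\xs_{S^c}\|^2/p\le1.1\rho(S)^2,
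\]
and $\|\xs-\x(S)\|\ge\rho(S)$. Moreover, $(\x(S)-\xs)_S=(\bPhi_{:,S}^\top\bPhi_{:,S})^{-1}\bPhi_{:,S}^\top\bPhi\xs_{S^c}$, which has norm at most $0.1\rho(S)/0.9$.

(b) Let $\G=\A_{[p]}$ and $\theta=\frac14\sqrt{\gamma\log\ell}$. For a fixed unit vector $\bu$, the entries of $\G^\top\bu$ are independent, and each exceeds $2\theta$ in modulus with probability at least $\ell^{-\gamma/4}$. By Chernoff's bound, at least $\ell^{1-\gamma/2}$ of them do so, except with probability $\exp(-\ell^{1-\gamma/4}/8)$. Take a union bound over a $1/\ell$-net of the unit sphere with at most $(3\ell)^p$ points. By (F2) we may also assume $\|\G\|\le3\sqrt\ell$. Then for every unit $\bu$, the vector $\G^\top\bu$ has squared norm at most $9\ell$ and has at least $\ell^{1-\gamma/2}$ entries of modulus at least $2\theta-3/\sqrt\ell\ge\theta$.

(c) Fix $S$ and $q$, and condition on $\A$ and $\B_{:,S}$. Let $\mathbf P$ be the orthogonal projector onto $\ran(\U)\cap\ran(\B_{:,S})^\perp$. Put $\Z=\B_{:,S^c}$ and $\bv=\xs_{S^c}$. Then $\bg=\mathbf P\Z\bv$, and
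\[
\Z=\bg\bv^\top/\|\bv\|^2+\Z',\qquad \Z'=\Z-\mathbf P\Z\bv\bv^\top/\|\bv\|^2.
\]
The matrix $\Z'$ is an orthogonal projection of the standard Gaussian matrix $\Z$, and it is independent of $\bg$. Hence, given $\bg$, the vector $\bm\xi=\Z'^\top\bg_I/\|\bg_I\|$ is centered Gaussian with covariance $\preceq\I$. By (F1), the asserted inequality fails for a fixed nonempty $F$ with probability at most $n^{-4(|F|+d(S))}$.

There are at most $s+1$ sets $T_\theta$, so at most $n^d$ sets $S$ have $d(S)=d$. The sum of the failure probabilities over $q$, $S$, and $F$ is at most $\ell(\sum_{d\ge1}n^{-3d})^2\le4n^{-5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Assume the conclusions of Lemma~\ref{lem:events}. Let $S_{k-1}$ be the set at the start of pass $k$, and let $\lambda_k$, $q_k$, $W_k$ be the quantities computed in that pass. Put
\[
a_k=\frac{\rho(S_{k-1})^2}{\lambda_k^2},\qquad u_k=\frac1{\lambda_k^2}\sum_{t:\,|x^\star_t|\le2\lambda_k}|x^\star_t|^2.
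\]
Since $\lambda_{k+1}\le\lambda_k/2$, each nonzero entry of $\xs$ contributes at most $4(1+\frac14+\cdots)$ to $\sum_ku_k$. Thus $\sum_ku_k\le16s/3$. We prove by induction that every pass satisfies
\begin{equation}\label{inv}
\sum_{j\le k}a_j\le54s,\qquad |W_k|\le5a_k,\qquad
\frac{\rho(S_k)^2}{\lambda_k^2}\le u_k+\frac{a_k}8,\qquad
d(S_k)\le1+\frac{5\rho(S_k)^2}{\lambda_k^2}.
\end{equation}
Suppose that \eqref{inv} holds for the passes before $k$. Then $|S_{k-1}|\le270s$, so (a) applies.

\emph{The budget.} Let $j\le k$. If $\lambda_j=\wh\rho(S_{j-1})$, as is the case for $j=1$, then all entries of $\xs$ outside $S_{j-1}$ are at most $2\lambda_j$ in modulus, and so $a_j\le u_j$. Otherwise $\lambda_j=\lambda_{j-1}/2$, and \eqref{inv} gives $a_j\le4u_{j-1}+a_{j-1}/2$. Summation yields $\sum_{j\le k}a_j\le10\sum_ju_j\le54s$.

Now write $S=S_{k-1}$ and $\rho=\rho(S)$, and drop the index $k$. Since $\lambda\le\wh\rho$, we have $a\ge1/1.1$. Also $d(S)\le1+5a/4\le3a$, and $q\le60C_1s\ell/p+1\le\ell^{1-\gamma/2}$.

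\emph{Selection.} By (a), (b), and $\log n\le\gamma^{-1}\log\ell$,
\[
\|\bg_I\|^2\ge\frac{q\gamma\log\ell}{144\ell}\,p\wh\rho^{\,2}\ge\frac{C_1\gamma^2}{180}\,a\rho^2\log n.
\]
For $t\notin S$ we have $h_t=(\wh\rho/\rho)^2(x^\star_t+\eta_t)$, where $\bm\eta=\rho^2\bm\xi/\|\bg_I\|$. If $C_1$ is large enough, (c) gives
\[
\|\bm\eta_F\|^2\le(|F|+a)\lambda^2/250\qquad\text{for all }F\subset S^c.
\]
Take $F=\{t\notin S:|\eta_t|>\lambda/3\}$. Then $|F|\le a$ and $\|\bm\eta_F\|^2\le\rho^2/125$. An index $t\in W\setminus F$ satisfies $|x^\star_t|>\lambda/1.1-\lambda/3>\lambda/2$. There are at most $4a$ such indices, so $|W|\le5a$ and $|S'|\le270s$.

If $t\notin S'$ and $|x^\star_t|>2\lambda$, then $|x^\star_t+\eta_t|\le\lambda/0.9$. Hence $|\eta_t|>|x^\star_t|/3$ and $t\in F$. The squares of these entries of $\xs$ sum to at most $9\rho^2/125$.

\emph{Pruning.} Let $\mathbf f=(\x(S')-\xs)_{S'}$. By (a), $\|\mathbf f\|\le\rho(S')/9$, and $\rho(S')\le\min\{\rho,\rho(S_k)\}$. If $t\in S'\setminus S_k$ and $|x^\star_t|>2\lambda$, then $|f_t|\ge|x^\star_t|/2$. Consequently
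\[
\rho(S_k)^2\le\lambda^2u+\Bigl(\frac9{125}+\frac4{81}\Bigr)\rho^2\le\lambda^2u+\frac{\rho^2}8.
\]
We have $|T_{\lambda/2}\setminus S_k|\le4\rho(S_k)^2/\lambda^2$. Every $t\in S_k\setminus T_{\lambda/2}$ has $|f_t|>\lambda/2$, so there are at most $4\|\mathbf f\|^2/\lambda^2\le\rho(S_k)^2/\lambda^2$ such indices. This proves \eqref{inv}.

Since $a_k\ge1/1.1$, the loop ends after at most $60s$ passes. At that point $\wh\rho(S)=0$, and (a) gives $\x(S)=\xs$. Finally, $\sum_k|W_k|\le270s$ and $\sum_kq_k\le60C_1s\ell/p+60s$.
\end{proof}

\section{Lower bounds}

A single theorem covers both lines and entries. It lets the algorithm read, at no charge, all but one entry of every row of $\A$.

\begin{definition}
An algorithm is \emph{$(p,q,n_0)$-limited} if it always reads at most $p$ rows of $\A$ completely, and reads more than $q$ entries in at most $n_0$ columns of $\B$.
\end{definition}

\begin{theorem}\label{thm:lower}
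There are absolute constants $c_0,C_0>0$ with the following property. Let $m\ge\ell\ge3$ and $s\ge2$, and let the integers $p,q,n_0\ge0$ satisfy
\[
p,q\ge\log m,\qquad (p+q)\log m\le c_0\ell,\qquad n_0+s\le c_0n.
\]
Suppose that in the Gaussian model a $(p,q,n_0)$-limited algorithm attains relative error $(mn)^{-C_0}$ with probability at least $2/3$ for every $s$-sparse $\xs$. Then
\[
pq\log m\ \ge\ c_0\,s\ell\,\log\frac{n}{n_0+s}.
\]
\end{theorem}

The hard solution has one large entry and $s-1$ small ones. The large entry hides the small ones in $b_j$ until row $j$ of $\A$ has been read completely. After that, the small entries hide one another until their columns of $\B$ have been read. We take $c_0$ small throughout, which forces $\ell$, $m$, and $n$ to be large.

\subsection{The hard instance}

Let $k=s-1$ and $\eps=(mn)^{-C_2}$, where the absolute constant $C_2\ge1$ is fixed in Lemma~\ref{lem:sim}. Put $C_0=C_2+1$. Draw distinct indices $t_1,\dots,t_k$ uniformly from $\{2,\dots,n\}$, let $T$ be the set they form, and define
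\[
\xs=\be_1+\eps\sum_{t\in T}\be_t,\qquad \y_0=\B_{:,1},\qquad \y=\sum_{t\in T}\B_{:,t}.
\]
Thus $\bb=\A(\y_0+\eps\y)$. If $\wh\x$ has relative error at most $(mn)^{-C_0}$, then its $k$ entries of largest modulus in $\{2,\dots,n\}$ are those in $T$. By averaging, we may fix the random numbers of the algorithm and keep the success probability at least $2/3$.

We put the algorithm in a normal form. It first reads $\y_0$. It then requests one new entry at a time, and halts if it is about to exceed its limits. When it would read the $(q+1)$st entry of a column $t\ge2$ of $\B$, it \emph{opens} that column, meaning that it reads all of it. At the end it opens the $k$ columns $t\ge2$ with the largest $|\wh x_t|$, unless they are already open. It opens at most $n_0+s$ columns in all.

We \emph{stop} the run as soon as it asks to open column $t_1$, or asks for the $\lceil k/2\rceil$th time to open a column in $T$. This last request is recorded but not answered. Let $E$ be the event that the run is stopped by a request to open $t_1$. A successful run opens all of $T$, and the algorithm's behavior does not depend on the ordering of $T$. Therefore
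\begin{equation}\label{E}
\PP(E)\ge\frac23\cdot\frac{\lceil k/2\rceil}{k}\ge\frac13.
\end{equation}

At any time in the stopped run, let $J$ be the set of completely read rows of $\A$, and let $I_t$ be the set of known positions in column $t$ of $\B$. Put
\[
\bmu=\sum_{t\in T}\bPi_{I_t}\B_{:,t},\qquad \D=\sum_{t\in T}\bPi_{I_t^c}.
\]
At least $k/2$ columns in $T$, including $t_1$, have $|I_t|\le q$.

Let $\mathcal G$ be the set of $m\times\ell$ matrices such that, whenever $|J|\le p$ and $|I|\le q$,
\begin{equation}\label{good}
\A_{J,I^c}\A_{J,I^c}^\top\succeq\frac\ell4\I,\qquad \|\A_J\|^2\le4\ell,\qquad \|\A_{J,I}\|_{\rm F}^2\le23pq.
\end{equation}
A standard Gaussian matrix lies in $\mathcal G$ with probability at least $0.99$. Indeed, it suffices to check the at most $m^{p+q}\le e^{c_0\ell}$ pairs with $|J|=p$ and $|I|=q$. Apply (F2) with $t=\sqrt\ell/4$, and (F1) with $t=(p+q)\log m+5\le7pq$. For $\A\in\mathcal G$ we have, throughout the stopped run,
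\begin{equation}\label{floor}
\A_J\D\A_J^\top\succeq\frac{k\ell}8\I.
\end{equation}

\subsection{Simulating the right-hand side}

We next show that the algorithm learns only one linear measurement of $\y$ for each row that it completes. Let $\A^\circ$ be a standard Gaussian matrix, independent of $\B$ and the indices $t_a$. In the \emph{simulated run}, the algorithm is given $\bb=\A^\circ\y_0$. Its requests are answered from $\A^\circ$ and $\B$, with one exception. When it requests the last unread entry $(j,i)$ of a row of $\A$, the answer is
\begin{equation}\label{last}
\A^\circ_{j,i}-\frac{\eps r_j}{(\y_0)_i},\qquad\text{where }r_j=\A^\circ_{j,:}\y.
\end{equation}

\begin{lemma}\label{lem:sim}
If $C_2$ is large enough, the stopped transcripts of the real and the simulated run are at total variation distance at most $0.05$.
\end{lemma}

\begin{proof}
Fix $t_1,\dots,t_k$. Call the sequence of requests in a stopped run its \emph{pattern}. There are finitely many patterns. Whether the algorithm follows a given pattern is determined by $\bb$ and by the answers to the requests of that pattern. On the set where it does, the density of the transcript is thus the density that these values would have if the requests had been fixed in advance.

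Fix a pattern and a transcript. Let $\A_J$ consist of the complete rows as the algorithm sees them, and put $\br=(\bb_J-\A_J\y_0)/\eps$. Obtain $\A_J^\circ$ by adding $\eps r_j/(\y_0)_i$ to the last-read entry $(j,i)$ of each row. In the simulated run, $\br$ and $\A_J^\circ$ agree with the quantities in \eqref{last}. For $j\notin J$, let $R_j\ne\emptyset$ be the set of unread positions in row $j$, and let $\mathbf a_j$ be that row with zeros in $R_j$. Define
\[
\psi(\bw)=\prod_{j\notin J}N\bigl(b_j;\mathbf a_j\bw,\|\bw_{R_j}\|^2\bigr).
\]
Let $\phi$ denote the standard Gaussian density in any dimension. Let $\phi_0$ be its value at the list of known entries of $\B$ and of the incomplete rows of $\A$. The real and simulated densities are
\begin{align*}
f&=\phi_0\,\phi(\A_J)\,\eps^{-|J|}\,N(\br;\A_J\bmu,\A_J\D\A_J^\top)\ \E\,\psi(\y_0+\eps\widetilde\y),\\
f^\circ&=\phi_0\,\phi(\A_J^\circ)\,\eps^{-|J|}\,N(\br;\A_J^\circ\bmu,\A_J^\circ\D\A_J^{\circ\top})\ \psi(\y_0).
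\end{align*}
Here $\widetilde\y$ has the law $N(\bmu,\D)$ conditioned on $\A_J\widetilde\y=\br$. The second formula uses the change of variables $(\A^\circ_{j,i},r_j)\mapsto(b_j,\A_{j,i})$, whose Jacobian has modulus $\eps$.

Put $L=mn$. With probability at least $0.98$ in the simulated run, $\A^\circ\in\mathcal G$, all entries of $\A^\circ$ and $\B$ have modulus at most $L$, and all entries of $\y_0$ have modulus at least $1/L$. Consider the transcript produced by such an outcome. Below, the exponents in $L^{O(1)}$ are absolute and do not depend on $C_2$.

The vectors $\bb$, $\br$, and $\bmu$ have norms at most $L^{O(1)}$, and $\|\A_J-\A_J^\circ\|\le\eps L^{O(1)}$. By \eqref{floor}, for large $C_2$ the eigenvalues of both covariance matrices above lie in $[1/2,L^{O(1)}]$. The mean of $\widetilde\y$ is $\bmu+\D\A_J^\top(\A_J\D\A_J^\top)^{-1}(\br-\A_J\bmu)$, and its covariance is $\preceq k\I$. Hence $\|\widetilde\y\|\le L^{O(1)}$ with probability at least $0.99$. In that case $\|\bw_{R_j}\|\ge1/(2L)$ for every $j\notin J$ and every $\bw$ on the segment from $\y_0$ to $\y_0+\eps\widetilde\y$.

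The first derivatives of $\log N(\bv;\bmu,\bGam)$ are bounded by a polynomial in the dimension, $\|\bv\|$, $\|\bmu\|$, and $\|\bGam^{-1}\|$. It follows that the logarithms of $\phi(\A_J)$, of the density of $\br$, and of $\psi(\y_0+\eps\widetilde\y)$ differ from their counterparts in $f^\circ$ by at most $\eps L^{O(1)}$. For large $C_2$ this gives $f\ge0.97f^\circ$ on a set of simulated probability at least $0.98$. Therefore $\int(f^\circ-f)_+\le0.05$, where the integral includes the sum over patterns.
\end{proof}

From now on $\PP$ denotes the law of the simulated run conditioned on $\A^\circ\in\mathcal G$, and we write $\A$ for $\A^\circ$. By \eqref{E} and Lemma~\ref{lem:sim},
\begin{equation}\label{PE}
\PP(E)\ge\tfrac13-0.05-0.01\ge\tfrac14.
\end{equation}
Define a second law $\QQ$ by one change. In the sum $\y$ that enters \eqref{last}, the column $\B_{:,t_1}$ is replaced by an independent standard Gaussian vector. Requests for entries of $\B$ are answered as before. Under $\QQ$, given $t_2,\dots,t_k$, the unstopped run is independent of $t_1$, which is uniform on $n-k$ indices. Hence
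\begin{equation}\label{QE}
\QQ(E)\le\frac{n_0+s}{n-k}\le\frac{2(n_0+s)}{n}.
\end{equation}

\subsection{The information carried by one column}

\begin{lemma}\label{lem:kl}
Fix $\A\in\mathcal G$, the indices $t_1,\dots,t_k$, and the columns of $\B$ outside $T$. The conditional laws of the stopped transcript satisfy $\KL(\PP\|\QQ)\le C\Delta\log m$, where $\Delta=pq/(k\ell)$ and $C$ is absolute.
\end{lemma}

\begin{proof}
Under $\PP$ the remaining randomness is the standard Gaussian matrix $\B_{:,T}$. A \emph{step} reveals one of its entries, opens one of its columns, or reveals one number $r_j=\A_{j,:}\y$. Each step is determined by the earlier answers. All expectations below are under $\PP$.

\emph{The conditional law.} At any time, define
\[
\bGam=\A_J\D\A_J^\top,\qquad \bTh=\A_J^\top\bGam^{-1}\A_J,\qquad \bv=\A_J^\top\bGam^{-1}(\br_J-\A_J\bmu)=\bTh(\y-\bmu),
\]
with $\bTh=\mathbf0$ and $\bv=\mathbf0$ when $J=\emptyset$. By \eqref{good} and \eqref{floor},
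\begin{equation}\label{theta}
\bTh\preceq\frac8{k\ell}\A_J^\top\A_J,\qquad \|\bTh\|\le\frac{32}k.
\end{equation}
Conditioning on the past amounts to conditioning $\B_{:,T}$ on the linear constraints observed so far. Thus the unknown entries are jointly Gaussian, with
\begin{equation}\label{post}
\E[\B_{i,t}\mid\text{past}]=v_i,\qquad
\operatorname{Cov}(\B_{i,t},\B_{i',t'}\mid\text{past})=\delta_{ii'}\delta_{tt'}-\bTh_{i,i'}.
\end{equation}

Use primes for the quantities after the next step. By \eqref{post}, the vector $\bu'=\y-\bmu'$ has conditional law $N(\D'\bv,\D'-\D'\bTh\D')$. Since $J\subset J'$, we have $\bTh'\D'\A_J^\top=\A_J^\top$. Hence $\bTh'\D'\bv=\bv$ and $\bTh'\D'\bTh=\bTh$; also $\bTh'\D'\bTh'=\bTh'$. It follows that $\bv'=\bTh'\bu'$ has conditional law
\begin{equation}\label{mart}
N(\bv,\bTh'-\bTh).
\end{equation}
So $\bv$ is a martingale with conditionally Gaussian increments, and its accumulated conditional covariance is $\bTh$.

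If the step reveals the entry $\B_{i,t_1}$, then \eqref{post} gives $\operatorname{Cov}(\bu',\B_{i,t_1}\mid\text{past})=-\D'\bTh\be_i$. Therefore
\begin{equation}\label{cross}
\E[v_i'\B_{i,t_1}\mid\text{past}]=v_i^2-\bTh_{i,i}\le v_i^2.
\end{equation}

\emph{The likelihood ratio.} Now evaluate all quantities at the end of the stopped run. Put $I=I_{t_1}$, so that $|I|\le q$, and $\z=\bPi_I\B_{:,t_1}$. For $i\in I$, let $\bar v_i$ be the value of $v_i$ just before $\B_{i,t_1}$ was revealed. Set $\bar v_i=0$ for $i\notin I$.

For a fixed pattern, the revealed entries of $\B$ have the same density under $\PP$ and $\QQ$. The likelihood ratio is therefore
\[
\mathcal L=\frac{N(\br_J;\A_J\bmu,\bGam)}{N\bigl(\br_J;\A_J(\bmu-\z),\bGam+\A_J\bPi_I\A_J^\top\bigr)}.
\]
Using $(\bGam+\A_J\bPi_I\A_J^\top)^{-1}\preceq\bGam^{-1}$ and $\log\det(\I+\bTh_{I,I})\le\tr\bTh_{I,I}$, we get
\[
\log\mathcal L\le\tfrac12\tr\bTh_{I,I}+\bv^\top\z+\tfrac12\z^\top\bTh\z.
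\]
We bound the three terms. By \eqref{good} and \eqref{theta}, $\tr\bTh_{I,I}\le184\Delta$. The number of steps is bounded and $\bv$ is a square integrable martingale, so in $\E[v_iz_i]$ we may replace the final $v_i$ by its value just after $z_i$ was revealed. Then \eqref{cross} gives $\E[\bv^\top\z]\le\E\|\bar\bv\|^2$. Finally, by \eqref{theta},
\[
\tfrac12\z^\top\bTh\z\le32\|\bar\bv\|^2+\frac8{k\ell}\|\A_J(\z-\bar\bv)\|^2.
\]
Altogether,
\begin{equation}\label{three}
\KL(\PP\|\QQ)=\E\log\mathcal L\le92\Delta+33\,\E\|\bar\bv\|^2+\frac8{k\ell}\E\|\A_J(\z-\bar\bv)\|^2.
\end{equation}

\emph{The effect of adaptive choices.} Apply Lemma~\ref{lem:mix} to the $\ell$ martingales $v_i$ with $\theta=p/(k\ell)$. Its hypothesis holds by \eqref{theta} and \eqref{mart}. The variance accumulated by $v_i$ is at most $8\|\A_{J,i}\|^2/(k\ell)$, with $J$ the final set. Hence, by \eqref{good},
\[
\|\bar\bv\|^2\le W\sum_{i\in I}\frac{p+8\|\A_{J,i}\|^2}{k\ell}\le185\,\Delta W,\qquad \E W\le C\log m.
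\]
Next, for each $j\in[m]$, the number $\A_{j,:}(\z-\bar\bv)$ is the final value of a martingale. Its increment is $\A_{j,i}(\B_{i,t_1}-v_i)$ when $\B_{i,t_1}$ is revealed, and zero at all other steps. By \eqref{post} the increments are conditionally Gaussian, and the accumulated variance is at most $\|\A_{j,I}\|^2\le4\ell$. Lemma~\ref{lem:mix} with $\theta=q$ gives
\[
\|\A_J(\z-\bar\bv)\|^2\le W'\sum_{j\in J}\bigl(q+\|\A_{j,I}\|^2\bigr)\le24pq\,W',\qquad \E W'\le C\log m.
\]
Substitution in \eqref{three} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The variables fixed in Lemma~\ref{lem:kl} have the same law under $\PP$ and $\QQ$. By the chain rule, the bound of that lemma also holds for their joint law with the stopped transcript. From (F4), \eqref{PE}, and \eqref{QE},
\[
C\,\frac{pq\log m}{k\ell}\ \ge\ \frac14\log\frac n{2(n_0+s)}-\log2\ \ge\ \frac18\log\frac n{n_0+s},
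\]
provided that $c_0\le2^{-10}$. Since $k\ge s/2$, the theorem follows after decreasing $c_0$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lines}]
For (i), apply Theorem~\ref{thm:greedy} with $\gamma/3$ in place of $\gamma$ and with $p=\lceil\sqrt{s\ell}\rceil$.

For (ii), let $M=\lceil c\sqrt{s\ell}\rceil<\ell$. Fewer than $\ell$ columns of $\A$ cannot complete any row, so an algorithm that reads at most $M$ lines is $(M,M,M)$-limited. For large $\ell$ the hypotheses of Theorem~\ref{thm:lower} hold, and $\log(n/(M+s))\ge\frac\gamma3\log\ell\ge\frac{\gamma^2}3\log m$. Success would imply $M^2\ge c_0\gamma^2s\ell/3$, which is false for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entries}]
(i) Theorem~\ref{thm:greedy} applies with $\gamma/3$ and $p=\lceil\sqrt{ns}\rceil$. The number of entries read is at most $p\ell+Cns\ell/p+270s\ell=O(\ell\sqrt{ns})$.

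For Algorithm~1, divide $\A$ by $\sqrt m$, $\B$ by $\sqrt\ell$, and $\bb$ by $\sqrt{m\ell}$. Take $\pi_j=1/m$ and $K=64s$. With probability at least $1-1/(2\ell)$, Gaussian tail bounds give $\|\A\|\le3$, $\nu\le2$, $\tau^2\le2\ell$, and $\mu^2\le C\log\ell$, and the restricted eigenvalue condition holds with $\alpha=3/4$ and $\beta=3/2$. For the last claim, apply (F3) to $\B$, and then apply (F2) to the restriction of $\A$ to the span of each set of $3K$ columns of $\B$, with a union bound.

Condition \eqref{sigma} now holds with $p=\lceil C\sqrt{ns}\rceil$ and $q=\lceil C\ell\sqrt{s/n}\rceil$, because $p\ge s\ell^{\gamma/2}$, $q\ge Cs$, and $pq\ge C^2s\ell$. Apply Theorem~\ref{thm:general} with $R=O(\log\ell)$ and $O(\log(1/\delta))$ iterations.

(ii) Let $M=c\ell\sqrt{ns/\log\ell}$. An algorithm that reads at most $M$ entries is $(p,q,n_0)$-limited with
\[
p=\lceil M/\ell\rceil,\qquad q=\lceil2M/(c_0n)\rceil,\qquad n_0=\lfloor c_0n/2\rfloor.
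\]
For large $\ell$, both $p$ and $q$ lie between $\ell^{\gamma/3}$ and $\ell^{1-\gamma/3}$, so Theorem~\ref{thm:lower} applies. But $pq\log m\le8c^2s\ell/(c_0\gamma)$, which contradicts its conclusion when $c$ is small.
\end{proof}

\begin{remark}
Theorems~\ref{thm:greedy} and~\ref{thm:lower} also match when the two factors have different access costs. In the setting of Theorem~\ref{thm:lines}, let $s\ell^\gamma\le p\le\ell^{1-\gamma}$. Given $p$ rows of $\A$ and $270s$ columns of $\B$, the number of rows of $\B$ that is necessary and sufficient is $\Theta(s\ell/p)$.
\end{remark}

The algorithms of \cite{ma,zhao,du} never read a column of $\B$. Under that restriction, Theorem~\ref{thm:lines}(i) is false.

\begin{proposition}
In the Gaussian model, suppose that an algorithm always reads fewer than $\ell$ lines, none of which is a column of $\B$. For all but countably many $\theta\in\R$, it returns $\xs=\theta\be_1$ exactly with probability zero.
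\end{proposition}

\begin{proof}
Fix $\theta\ne0$ and a pattern of requests. Let $J$ and $I$ be the requested rows of $\A$ and $\B$, so that $|J|+|I|<\ell$. Given the entries read, $\bb_J=\theta\A_J\B_{:,1}$ is almost surely a nondegenerate Gaussian vector. Every other row of $\A$ has an unread entry. So, given $\B_{:,1}$ as well, the remaining entries of $\bb$ are independent nondegenerate Gaussian variables. The data of the pattern thus have an almost everywhere positive density.

It follows that the laws of the run, including its random numbers, are mutually absolutely continuous for all $\theta\ne0$. The events $\{\wh\x=\theta\be_1\}$ are disjoint, so only countably many of them are not null.
\end{proof}

\section{Concluding remarks}

For consistent systems with Gaussian factors, polynomially related dimensions, and $2\le s\le\ell^{1-\gamma}$, an $s$-sparse solution costs $\Theta(\sqrt{s\ell})$ rows and columns. The saving over the interlaced methods comes from returning the sparse iterate to the outer factor through a few columns of $\B$.

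Some questions remain. The bounds on the number of entries differ by a factor $\sqrt{\log\ell}$. The lower bounds use a solution whose entries differ by a polynomial factor, and they say nothing about constant accuracy. For non-Gaussian factors and inconsistent systems we have only Theorem~\ref{thm:general}, whose error bound contains a term proportional to the residual. Finally, the constants have not been optimized and no numerical experiments are reported, so the sizes at which the algorithms become useful in practice are still to be determined.

\end{document}
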